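# Transfer Learning across Quantile Levels in High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for transfer learning in quantile regression require a source that resembles the target at the level being estimated. This is hardest to justify in the tails, where help is most needed. We prove that, in the linear quantile model on a known covariate domain, similarity at one level suffices at the levels below it, and we determine the minimax cost of moving between levels. With $n$ target observations and $p$ covariates, a move of length $\ell$ between central levels adds $\min\{\ell^2,\ell^{3/2}\sqrt{\log p/n}\}$ to the squared error. A move to a tail level $\tau$ requires only $n\tau\gtrsim\log p$, with no sparsity or similarity assumption at $\tau$. Its cost has a phase transition at extreme value index $-1/4$. The upper bounds hold for all sub-Gaussian designs and are attained by convex programs, and the lower bounds match them up to constants. The results also give the minimax rate without sources, when the centre of the target distribution serves as a source for its own tail.

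## 1 Introduction

Transfer learning compensates for a small target sample by using data from related populations. In high-dimensional regression, relatedness is usually expressed by a small contrast between the source and target coefficients (Bastani, 2021; Li et al., 2022; Tian & Feng, 2023). Qiao et al. (2024) developed this approach for quantile regression with $\ell_1$- and $\ell_0$-sparse contrasts. Their analysis fixes a quantile level and assumes that the contrast is small at that level.

Quantile regression, however, describes a whole distribution. Two populations may have similar medians and very different tails, and a small target sample cannot verify similarity in the tails. This leads to the question studied here: *how much is a source that resembles the target at level $\tau_0$ worth at another level $\tau$?*

Let $\tau\le\tau_0\le1/2$; upper quantiles are handled by changing the sign of the response. Let $\sigma(u)$ be the scale of the response at level $u$, so that the conditional density at the $u$-th quantile is of order $u/\sigma(u)$. We show that the minimax squared error at $\tau$ is, up to constants, the usual transfer rate at $\tau_0$ plus

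$$
\Gamma(\tau,\tau_0)=\max_{\tau\le u\le\tau_0}\sigma^2(u)\min\Big\{\ell^2,\ \ell^{3/2}\sqrt{\frac{\log p}{nu}}\Big\},\qquad \ell=1\wedge\log\frac{\tau_0}{\tau}.\tag{1}
$$

No sparsity index or transferring level appears in (1). The source quantiles away from $\tau_0$ need not be linear or close to those of the target.

**Comparison with the existing work and our contribution**

Besides Qiao et al. (2024), transfer learning for quantile regression has been studied by Zhang & Zhu (2022), Huang et al. (2022), Jin et al. (2024) and Bai et al. (2024). These works measure similarity at the level of interest. Bai et al. (2024) show that an $\ell_1$-contrast of moderate size $m$ then costs $m\sqrt{\log p/n}$ in the minimax sense.

For tail quantiles, Chernozhukov (2005) gives the fixed-dimensional theory. Tang et al. (2024) treat $s$-sparse high-dimensional models with heavy tails. In our notation, they require $\tau>\sqrt{s\log p/n}$ and obtain squared error $\sigma^2(\tau)s\log(p\vee n)/(n\tau^2)$ at intermediate levels. They assume linearity only in the tail, whereas we also use it between $\tau$ and $\tau_0$.

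Non-crossing constraints were imposed sequentially by Wu & Liu (2009) and jointly by Bondell et al. (2010), who showed that they are asymptotically negligible in fixed dimension. Szendrei et al. (2024) observed that on a box these constraints bound the $\ell_1$-distance between coefficients at different levels. That observation is our starting point. Our contributions are as follows.

1. Any pilot estimator at $\tau_0$ can be moved to $\tau$ at the cost (1) (Theorem 3.1). For nearby levels, the exponent $3/2$ improves on treating the change of level as an ordinary $\ell_1$-contrast.
2. We find the minimax rate for a source that is $\ell_1$- or $\ell_0$-similar to the target at $\tau_0$ only (Theorem 3.2).
3. We find the minimax rate for sparse tail quantile regression without sources (Theorem 3.3). It can be polynomially smaller than the risk of every estimator in the model that is linear at $\tau$ alone (Proposition 3.2).

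We use the following notation. Put $\Sigma=\mathbb E(xx^{\mathrm T})$ and $\|v\|=\|\Sigma^{1/2}v\|_2$. With $G$ a standard Gaussian vector, the Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{v\in T}G^{\mathrm T}\Sigma^{1/2}v$. Population and sample averages are denoted by $P$ and $P_n$, and $p\ge2$. Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $\kappa,\xi,\nu$ below and on a fixed error probability $\eta\in(0,1)$.

## 2 Methodology

### 2.1 Problem setup

The target sample consists of $n$ independent copies of $(x,y)$, where $x$ lies in a known domain $\mathcal X\subset\mathbb R^p$. The conditional quantile function $Q(u\mid x)$ equals $x^{\mathrm T}\beta(u)$ for $u\le1/2$. Define

$$
\sigma(u)=u^{-\xi}(1-\log u)^{-\nu},\qquad D(a,b)=\int_a^b\frac{\sigma(t)}t\,dt,
$$

where $\nu\ge0$ and the extreme value index satisfies $\xi>-1/2$, $\xi\ne-1/4$. We will assume that quantile spacings are within a factor $\kappa$ of $D$. Differences of coefficients then satisfy

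$$
\beta(b)-\beta(a)\in\kappa D(a,b)\,\mathbb B,\qquad \mathbb B=\Big\{v:\sup_{x\in\mathcal X}|x^{\mathrm T}v|\le1\Big\}.\tag{2}
$$

The set $\mathbb B$ is convex and symmetric, and $\|v\|\le1$ on it. For the *box* $\mathcal X=\{1\}\times[-1,1]^{p-1}$ it is the unit $\ell_1$-ball, so every optimization below is a linear or quadratic program.

Let $\rho_u(t)=t\{u-\mathbb 1(t<0)\}$, and let $\hat L_u(b)$ be the average of $\rho_u(y_i-x_i^{\mathrm T}b)$ over the sample in use. Algorithms 1 and 2 start from a pilot estimator $\tilde\beta$ of $\beta(\tau_0)$ that is independent of this sample.

### 2.2 The proposed algorithm for a nearby level

Scores at nearby levels are strongly correlated. Subtracting the score at $\tau_0$ leaves essentially only the noise from a thin slab of observations. The resulting objective has the form of the gradient-shifted losses used in distributed estimation (Jordan et al., 2019).

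---

**Algorithm 1:** Transfer to a nearby level

1. Compute $\hat g=n^{-1}\sum_ix_i\{\mathbb 1(y_i\le x_i^{\mathrm T}\tilde\beta)-\tau_0\}$.
2. Return a minimizer $\hat\beta$ of $\hat L_\tau(b)-\hat g^{\mathrm T}b$ over $b\in\tilde\beta+\kappa D(\tau,\tau_0)\mathbb B$.

---

### 2.3 The proposed algorithm for a distant level

If $\xi>0$, then $D(\tau,\tau_0)\lesssim\sigma(\tau)$ and one constrained fit suffices. If $\xi\le0$, much of the change in $\beta$ can occur at levels where data are more plentiful, so we descend through dyadic levels.

A chain of quantile fits could multiply the error by a constant at each step, because the density-weighted Hessian changes with the level. We instead pass along the expected shortfall coefficient $\theta(u)=u^{-1}\int_0^u\beta(t)\,dt$. It can be fitted by least squares with an orthogonal pseudo-response (Barendse, 2020; He et al., 2023), and the Hessian of this fit is the same at every level.

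---

**Algorithm 2:** Transfer to a distant level

1. Set $J=1$ if $\xi>0$ and $J=\lceil\log_2(\tau_0/\tau)\rceil$ otherwise. For $1\le j\le J$, set $u_j=2^{J-j}\tau$ and $\sigma_j=\sigma(u_j)$. Set $\hat\theta_0=\tilde\beta$.
2. Form disjoint batches $I_j,I_j'$, each of size $n_j=\lfloor n/\{8\min(j,J+1-j)^2\}\rfloor$.
3. For $j=1,\dots,J$, put $\mathcal C_j=\hat\theta_{j-1}+A\sigma_j\mathbb B$ and perform two steps.
   - *Quantile step.* Let $\hat\beta_j$ minimize $\hat L_{u_j}$ over $\mathcal C_j$, using $I_j$.
   - *Shortfall step.* With $\tilde y_i=x_i^{\mathrm T}\hat\beta_j-(x_i^{\mathrm T}\hat\beta_j-y_i)_+/u_j$, let $\hat\theta_j$ minimize $\sum_{i\in I_j'}(\tilde y_i-x_i^{\mathrm T}\theta)^2$ over $\mathcal C_j$.
4. Return $\hat\beta=\hat\beta_J$.

---

The *level transfer estimator* uses Algorithm 1 if $\ell\le\ell_0$ and Algorithm 2 otherwise. Here $\ell_0$ is a small constant and $A$ is a large one.

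### 2.4 The proposed algorithm with source data

Suppose that an independent source sample of size $N\ge n$ has $\tau_0$-th conditional quantile $x^{\mathrm T}\omega$, where

$$
\|\beta(\tau_0)\|_0\le s,\qquad\|\omega-\beta(\tau_0)\|_q\le m,\qquad q\in\{0,1\}.\tag{3}
$$

Put $\lambda_0=\sigma(\tau_0)\sqrt{\log p/(n\tau_0)}$ and $\lambda_1=\sigma(\tau_0)\sqrt{\log p/(N\tau_0)}$. For a sample of size $n'$ and a large constant $A_1$, the *penalized fit centred at $b_0$* minimizes

$$
\hat L_u(b)+A_1\sqrt{u\log p/n'}\,\|b-b_0\|_1.\tag{4}
$$

The first two steps below are the usual transferring and debiasing steps, applied at $u=\tau_0$.

---

**Algorithm 3:** Transfer from a source that is similar at one level

1. Let $\hat\omega$ be the penalized fit on the source, centred at $0$.
2. Let $\tilde\beta$ be the penalized fit on half of the target sample, centred at $\hat\omega$. For $q=1$ there are two exceptions: set $\tilde\beta=\hat\omega$ if $m\le\lambda_0$, and centre the fit at $0$ if $m>s\lambda_0$.
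3. Return the level transfer estimator computed from $\tilde\beta$ and the other half.

---

## 3 Statistical theory

Fix $\kappa\ge3$.

**Assumption 3.1.** Almost surely $x\in\mathcal X$. The matrix $\Sigma$ is positive definite, and $\mathbb E\exp\{(x^{\mathrm T}v)^2/\kappa^2\}\le2$ whenever $\|v\|\le1$.

**Assumption 3.2.** For $x\in\mathcal X$ and $0<a<b<1$, we have $Q(b\mid x)-Q(a\mid x)\ge D(a,b)/\kappa$. If $b\le3/4$, then also $Q(b\mid x)-Q(a\mid x)\le\kappa D(a,b)$.

**Assumption 3.3.** $Q(u\mid x)=x^{\mathrm T}\beta(u)$ for all $x\in\mathcal X$ and $0<u\le1/2$.

**Assumption 3.4.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

Assumption 3.2 extends the usual two-sided density bound to the tail and requires no smoothness of the density. It covers location–scale models with scale bounded above and below and with errors that are Student $t_d$ ($\xi=1/d$), logistic ($\xi=0$), Gaussian ($\xi=0$, $\nu=1/2$), or $\mathrm{Beta}(a,b)$ with $a>2$, $b\ge1$ ($\xi=-1/a$). Assumption 3.4 is needed only for the penalized fits.

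We first record that $\mathbb B$ is never wider than an $\ell_1$-ball, whatever the shape of $\mathcal X$.

**Proposition 3.1.** Under Assumption 3.1, $w(\mathbb B)\le C\sqrt{\log p}$.

### 3.1 Estimation with similarity at a single level

Put $\iota=1$ if $\xi\ne0$, and $\iota=(1-\log\tau)^{1+2\nu}$ if $\xi=0$.

**Theorem 3.1.** Let Assumptions 3.1–3.3 hold and let $\tau\le\tau_0\le1/2$. Suppose that $\|\tilde\beta-\beta(\tau_0)\|\le r$, $n\tau\ge C\log p$ and $C\iota r^2\le1$. With probability at least $1-\eta$, the level transfer estimator satisfies

$$
\|\hat\beta-\beta(\tau)\|^2\le C\{r^2+\Gamma(\tau,\tau_0)\}.
$$

The pilot may come from any multi-source procedure. To discuss optimality, we say that a class has *minimax rate* $\mathcal R$ if both of the following hold.

- Some estimator has squared error at most $C\mathcal R$ with probability at least $1-\eta$, uniformly over the class, for any $\mathcal X$.
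- When $\mathcal X$ is the box, every estimator has squared error at least $c\mathcal R$ with probability at least $1/2$ under some member of the class.

Let $\Theta_q(s,m)$ be the class in which (3) holds, the target satisfies Assumptions 3.1–3.4, and the source satisfies Assumptions 3.1, 3.2 and 3.4. The two covariate distributions may differ.

**Theorem 3.2.** Let $\tau\le\tau_0\le1/2$, $s\ge1$, $p\ge n\vee s^2$, $N\ge n$, $N\tau_0\ge s^2\log p$ and $n\tau\ge C\log p$. Define

$$
r_0^2=\begin{cases}s\lambda_1^2+\min\{m^2,\ m\lambda_0,\ s\lambda_0^2\},&q=1,\quad 0\le m\le\sigma(\tau_0),\\ s\lambda_1^2+m\lambda_0^2,&q=0,\quad1\le m\le s\wedge\{\sigma(\tau_0)/\lambda_0\}.\end{cases}
$$

If $C\iota r_0^2\le1$, then the minimax rate for $\beta(\tau)$ over $\Theta_q(s,m)$ is

$$
r_0^2+\Gamma(\tau,\tau_0),
$$

and Algorithm 3 attains it.

**Remark 3.1.** At central levels and for $q=1$, the rate is

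$$
\frac{s\log p}N+\min\Big\{m^2,\ m\sqrt{\frac{\log p}n},\ \frac{s\log p}n\Big\}+\min\Big\{(\tau_0-\tau)^2,\ (\tau_0-\tau)^{3/2}\sqrt{\frac{\log p}n}\Big\}.
$$

A change of level is thus cheaper than a change of population with the same $\ell_1$-size.

**Remark 3.2.** For $\tau\le\tau_0/2$ and $n\tau\ge\log p$,

$$
\Gamma(\tau,\tau_0)\asymp\begin{cases}\sigma^2(\tau)\sqrt{\log p/(n\tau)},&\xi>-1/4,\\ \sigma^2(\tau_0)\sqrt{\log p/(n\tau_0)},&-1/2<\xi<-1/4.\end{cases}
$$

In the second case, the cost stops increasing as $\tau$ decreases. This transition is distinct from the classical boundary $\xi=-1/2$ of finite Fisher information (Smith, 1985).

For heavy tails and $\tau_0=1/2$, the relative error $\|\hat\beta-\beta(\tau)\|/\sigma(\tau)$ tends to zero when $\tau\to0$ and $n\tau/\log p\to\infty$. This allows a dense $\beta(\tau)$ and a target sample smaller than $s$.

### 3.2 Estimation without external sources

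Let $\Theta(s)$ be the class of targets that satisfy Assumptions 3.1–3.4 and have $\|\beta(u)\|_0\le s$ for all $u\in[\tau,1/2]$. Uniform sparsity of this kind is assumed by Belloni & Chernozhukov (2011) for central levels.

**Theorem 3.3.** Let $\tau\le1/2$, $s\ge2$, $p\ge n\vee s^2$, $n\tau\ge C\log p$ and $n\ge C\iota s\log p$. The minimax rate for $\beta(\tau)$ over $\Theta(s)$ is

$$
\Psi=\frac{s\log p}n+\max_{\tau\le u\le1/2}\sigma^2(u)\min\Big\{\frac{s\log p}{nu},\ \sqrt{\frac{\log p}{nu}}\Big\}.
$$

The next result shows that both linearity across levels and knowledge of the domain are needed.

**Proposition 3.2.** Under the conditions of Theorem 3.3, let $\mathcal X$ be the box, and enlarge $\Theta(s)$ in either of two ways:

- (a) require linearity and sparsity only at level $\tau$;
- (b) require Assumptions 3.2 and 3.3 only on an unknown subset of $\mathcal X$ of probability one.

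Then every estimator has, under some member of the class and with probability at least $1/2$, squared error at least

$$
c\,\sigma^2(\tau)\min\Big\{\frac{s\log p}{n\tau},\ \frac1{\log n}\Big\}.
$$

**Remark 3.3.** Take $\xi>0$ and $n\tau=s\log p$, with $s$ and $1/\tau$ growing polynomially in $n$. Then $\Psi/\sigma^2(\tau)\lesssim\tau+s^{-1/2}$, whereas the relative squared error in either enlarged class is at least $c/\log n$.

## 4 Conclusion

A source that is transferable at one quantile level is useful far into the tail, at the minimax cost (1). The reason is that the linear model itself restricts how the coefficients can change across levels.

Several questions remain open. Our tuning uses the parameters of the class, and we have not studied adaptation. The indices $\xi=-1/4$ and $\xi\le-1/2$ are excluded, and we do not know whether the factor $\iota$ is necessary when $\xi=0$. Sub-exponential designs, which Qiao et al. (2024) allow, would require a different argument.

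# A Appendix: Proofs of the main results

## A.1 Technical lemmas

We use Talagrand's comparison theorem (Vershynin, 2018, Corollary 8.6.3): if $Z$ is centred and $\|Z^{\mathrm T}v\|_{\psi_2}\le K\|v\|_2$ for all $v$, then $\mathbb E\sup_{v\in T}Z^{\mathrm T}v\le CK\,\mathbb E\sup_{v\in T}G^{\mathrm T}v$.

Assumption 3.1, with the Paley–Zygmund and Cauchy–Schwarz inequalities, gives

$$
\mathbb P(|x^{\mathrm T}v|\ge\|v\|/2)\ge c,\qquad\mathbb E\{|x^{\mathrm T}v|^k\exp(|x^{\mathrm T}d|)\}\lesssim\|v\|^k\quad(k\le4,\ \|d\|\lesssim1).\tag{5}
$$

For $t\le u$,

$$
(u/t)^\xi\{1+\log(u/t)\}^{-\nu}\le\sigma(t)/\sigma(u)\le(u/t)^\xi.\tag{6}
$$

Hence $t/\sigma(t)\lesssim u/\sigma(u)$ and $\int_0^u\sigma^{-2}\lesssim u/\sigma^2(u)$. If $\xi\le0$, then $\sigma$ is nondecreasing and at most one. If $\xi>0$, then $\sigma(u)\gtrsim1-\log u$ and $D(u,1/2)\lesssim\sigma(u)$.

In Lemmas A.1–A.4, Assumptions 3.1 and 3.2 hold, and $u\le1/2$ is a level at which $Q(u\mid x)=x^{\mathrm T}\beta$. Write $\sigma=\sigma(u)$, $\sigma_*=\sigma\wedge1$ and $\epsilon=y-x^{\mathrm T}\beta$. Represent $y=Q(U\mid x)$ with $U$ uniform and independent of $x$.

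**Lemma A.1.**

1. If $|U-u|\le u/2$, then $|\epsilon|\asymp\sigma|U-u|/u$.
2. The conditional density of $\epsilon$ satisfies $f(t\mid x)\le Cu/\sigma$ for $t\le c\sigma$, and $f(t\mid x)\le C(u/\sigma)\exp(C|t|/\sigma_*)$ for all $t$.
3. If $\xi\le0$, then $\mathbb P(\epsilon\le t\mid x)$ is at most $u\exp(\kappa t/\sigma)$ for $t\ge0$, and at most $u\exp\{t/(\kappa\sigma)\}$ for $t\le0$.

**Lemma A.2.** Let $T\ni0$ be bounded. Let $\varphi(\cdot)=\varphi(\cdot\,;x,y)$ have Lipschitz constant $\zeta=\zeta(x,y)$ on $\{x^{\mathrm T}v:v\in T\}$. Suppose that, for some $a_0\ge0$, $a_1,\alpha>0$ and $\|d\|\lesssim1$,

$$
\mathbb P(\zeta>a_0+a_1t\mid x)\le\alpha\exp(|x^{\mathrm T}d|-t)\qquad\text{for all }t\ge0.
$$

Then

$$
\mathbb E\sup_{v\in T}(P-P_n)\{\varphi(x^{\mathrm T}v)-\varphi(0)\}\lesssim(a_0+a_1\sqrt\alpha)\,w(T)/\sqrt n.
$$

**Lemma A.3.** Let $\|e\|\le\sigma_*$ and $\mathcal E(v)=(\sigma/u)\,\mathbb E\{\rho_u(\epsilon-x^{\mathrm T}v)-\rho_u(\epsilon)\}$.

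1. $\mathcal E(v)\ge c(\|v\|^2\wedge\sigma^2)$ for all $v$, and $\mathcal E(e)\le C\|e\|^2$.
2. For each bounded $T\ni0$ there is a random $W\ge0$ with $\mathbb EW\lesssim\sigma\{w(T)+\|e\|\}/\sqrt{nu}$ such that, for all $v\in T$,

$$
\frac\sigma u\{\hat L_u(\beta+e+v)-\hat L_u(\beta+e)\}\ge c(\|e+v\|^2\wedge\sigma^2)-C\|e\|^2-W.
$$

**Lemma A.4.** Let Assumption 3.4 also hold. Suppose that $b_0+\delta=\beta+e$, where $\|e\|\le\sigma_*$ and $\|\delta_{S^c}\|_1\le m$ for some set $S$ with $|S|\le s$, $s\ge1$. Put $\mu=\sigma\sqrt{\log p/(nu)}$ and $\Delta^2=\|e\|^2+s\mu^2+m\mu$. If $\Delta\le c\sigma$, then the minimizer $\hat b$ of (4) with $n'=n$ satisfies $\|\hat b-\beta\|\le C\Delta$ with probability at least $1-\eta$.

The lower bounds use the following construction.

- Let $x$ be uniform on the vertices of the box, so that $\Sigma=I$.
- Let $q_0(t)\ge\sigma(t)/t$ be smooth on $(0,1)$, with equality on $(0,3/4]$ and $q_0(t)=1/(1-t)$ near $1$. Let $Q_0$ be a primitive of $q_0$.
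- Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. The *ramp on $[a,b]$* is $\chi(t)=\chi_0\{(t-a)/(b-a)\}$.
- For $1\le k\le\sqrt p$, take $k$ disjoint blocks of $\lfloor(p-1)/k\rfloor$ non-intercept coordinates. Let $\mathcal V$ consist of the vectors with one entry $\lambda$ in each block and zeros elsewhere.

For $v\in\mathcal V$, consider

$$
y=Q_0(U)+(x^{\mathrm T}v)\chi(U).\tag{7}
$$

**Lemma A.5.** There is $c_0>0$ with the following property. Suppose that $p$ is large and that either

1. $\chi$ is the ramp on $[a,b]$, $b\le3/4$, $h=\log(b/a)\le1$, $\lambda^2\le c_0h\sigma^2(a)\log p/(na)$ and $k\lambda\le z_0:=c_0h\sigma(a)$; or
2. $\chi\equiv1$ and $\lambda^2\le c_0\log p/n$.

Then (7) satisfies Assumptions 3.1–3.4 on the box, with intercept $Q_0(u)$ and slopes $\chi(u)v$. Every estimator $\hat v$ based on $n$ observations satisfies

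$$
\max_{v\in\mathcal V}\mathbb P_v(\|\hat v-v\|_2^2\ge k\lambda^2/4)\ge0.6.
$$

In case 1, this inequality remains valid without the condition $k\lambda\le z_0$ if $x^{\mathrm T}v$ in (7) is clipped to $[-z_0,z_0]$.

## A.2 Proof of Proposition 3.1

The coupling in Step 1 adapts the softmax construction of Hua et al. (2026). The averaging in Step 3 is modelled on bounds for random access codes (Nayak, 1999). Bourgain & Lewko (2017) prove related estimates for uniformly bounded sub-Gaussian orthonormal systems.

Let $T=\Sigma^{1/2}\mathbb B$, $h(g)=\max_{t\in T}t^{\mathrm T}g$ and $w=\mathbb Eh(G)$. Write $\|\cdot\|_*$ for the nuclear norm.

**Step 1: a coupling.** Multiply $\Sigma^{-1/2}x$ by an independent random sign and take its conditional expectation given a fine finite partition. The resulting vector takes values $z_j$ with probabilities $p_j$. It is centred and sub-Gaussian by Jensen's inequality, and $h(z_j)\le1$. By (5), a sufficiently fine partition also gives $\sum_jp_j|z_j^{\mathrm T}v|\ge c\|v\|_2$ for all $v$.

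By Talagrand's theorem, there is a constant $K$ such that $\sum_jp_jV_j^{\mathrm T}z_j\le K\,\mathbb E\max_jV_j^{\mathrm T}G$ for all vectors $V_j$. Therefore

$$
\Phi(V)=\mathbb E\log\sum_j\exp(V_j^{\mathrm T}G)-K^{-1}\sum_jp_jV_j^{\mathrm T}z_j\ge0.
$$

A smooth function that is bounded below has points with arbitrarily small gradient. At such a point, draw an index $I$ with $\mathbb P(I=j\mid G)\propto\exp(V_j^{\mathrm T}G)$, and put $b=\mathbb E(G\mid I)$. Since $\nabla_{V_j}\Phi=\mathbb E\{G\mathbb 1(I=j)\}-p_jz_j/K$, we can arrange that $\mathbb Eh(b)\le2/K$ and $\mathbb E|b^{\mathrm T}v|\ge c\|v\|_2$ for all $v$. In particular, $\mathbb E(bb^{\mathrm T})\succeq c_1I_p$ for a constant $c_1>0$.

**Step 2: integration by parts.** The function $g\mapsto\mathbb P(I=j\mid G=g)$ is log-concave. Caffarelli's (2000) theorem states that a law with log-concave density relative to the standard Gaussian is the image of that Gaussian under a 1-Lipschitz map. Let $F$ be such a map for the law of $G$ given $I=j$.

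Let $R:\mathbb R^p\to\mathbb R^p$ be smooth and Lipschitz. Let $Z$ and $Z_t$ be standard Gaussian vectors with correlation $t$. The Gaussian covariance identity gives

$$
\mathbb E\langle F(Z)-\mathbb EF(Z),R(F(Z))\rangle=\int_0^1\mathbb E\operatorname{tr}\{\nabla F(Z_t)^{\mathrm T}\,\nabla R(F(Z))\,\nabla F(Z)\}\,dt\le\mathbb E\|\nabla R(F(Z))\|_*.
$$

Averaging over $j$ yields $\mathbb E\langle G-b,R(G)\rangle\le\mathbb E\|\nabla R(G)\|_*$.

Now let $\psi:\mathbb R^p\to T$ be smooth and Lipschitz, with $B=\mathbb E\nabla\psi(G)\succeq0$. Take $R(g)=\psi(g)-Bg$. Then $\mathbb E\langle G,R(G)\rangle=\mathbb E\operatorname{tr}\nabla R(G)=0$ and $\mathbb E\langle b,BG\rangle=\mathbb E\langle b,Bb\rangle$. Hence

$$
2/K\ge\mathbb E\langle b,\psi(G)\rangle\ge c_1\operatorname{tr}B-\mathbb E\|\nabla\psi(G)-B\|_*.\tag{8}
$$

**Step 3: choice of $\psi$.** Let $G_0,\dots,G_M$ be independent standard Gaussian vectors. Put

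$$
\bar h(g)=\mathbb Eh(g+G_0),\qquad S=M^{-1/2}\sum_{i=1}^MG_i,\qquad H=\nabla^2\bar h(S)\succeq0.
$$

Since $\nabla h\in T$, we have $\operatorname{tr}\nabla^2\bar h(g)=\mathbb E\langle G_0,\nabla h(g+G_0)\rangle\le w$. Exchangeability of $S$ and $G_0$ and homogeneity of $h$ give $\mathbb E\operatorname{tr}H=\mathbb Eh(S+G_0)/2=w/\sqrt2$.

Let $H_i=\mathbb E(H\mid G_i)-\mathbb EH$, and let $O_i$ be the matrix sign of $H_i$. The $O_i$ are independent symmetric matrices of operator norm at most one. The matrix Hoeffding inequality (Tropp, 2012) gives $\mathbb E\|\sum_i(O_i-\mathbb EO_i)\|_{\mathrm{op}}\le C\sqrt{M\log p}$. Thus

$$
M\,\mathbb E\|H_1\|_*=\mathbb E\operatorname{tr}\Big\{H\sum_{i=1}^M(O_i-\mathbb EO_i)\Big\}\le Cw\sqrt{M\log p}.
$$

Apply (8) to $\psi(g)=\mathbb E\{\nabla\bar h(S)\mid G_1=g\}$, whose Jacobian is $M^{-1/2}\mathbb E(H\mid G_1=g)$. We obtain

$$
2/K\ge wM^{-1/2}\big\{c_1/\sqrt2-C\sqrt{\log p/M}\big\}.
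$$

Taking $M$ to be a large multiple of $\log p$ proves the claim. ∎

## A.3 Proof of Theorem 3.1

Condition on the pilot. If $\xi>0$, then $\sigma$ is bounded below, so the hypothesis on $r$ gives $r\le\sigma(u)\wedge1$ for every $u$.

**Nearby level.** Let $\sigma=\sigma(\tau)\asymp\sigma(\tau_0)$ and $R=\kappa D(\tau,\tau_0)\asymp\ell\sigma$. Put $e=\tilde\beta-\beta(\tau_0)$ and $d=\hat\beta-\beta(\tau)$. By (2), the point $\beta(\tau)+e$ is feasible, so

$$
\|d\|\le\|e\|+2R.\tag{9}
$$

If $\xi\le0$ and $\|e\|>\sigma$, this proves the result. We may therefore assume that $\|e\|\le\sigma(\tau)\wedge\sigma(\tau_0)\wedge1$.

Let $\tilde\epsilon=y-x^{\mathrm T}\tilde\beta$. As a function of $t=x^{\mathrm T}(b-\tilde\beta)\in[-R,R]$, the shifted loss has derivative $\mathbb 1(\tilde\epsilon\le t)-\mathbb 1(\tilde\epsilon\le0)+\tau_0-\tau$. Its Lipschitz constant is at most $\tau_0-\tau+\mathbb 1(|\tilde\epsilon|\le R)$.

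Choose $\ell_0$ so that $2R\le c\sigma(\tau_0)$. Apply Lemma A.1(2) at $\tau_0$, using its first bound if $|x^{\mathrm T}e|\le R$ and its second otherwise. This gives

$$
\mathbb P(|\tilde\epsilon|\le R\mid x)\le C\ell\tau\exp\{C|x^{\mathrm T}e|/(\sigma\wedge1)\}.
$$

Apply Lemma A.2 to the feasible set translated by $-\beta(\tau)-e$. By Proposition 3.1, its width is at most $CR\sqrt{\log p}$. Optimality of $\hat\beta$ then gives, with $\mathcal E$ defined at level $\tau$,

$$
\mathcal E(d)-\mathcal E(e)-\frac\sigma\tau(\mathbb E\hat g)^{\mathrm T}(d-e)\le W,\qquad W\ge0,\qquad\mathbb EW\lesssim\sigma^2\ell^{3/2}\sqrt{\frac{\log p}{n\tau}}.
$$

By Lemma A.1(2) and (5), $|(\mathbb E\hat g)^{\mathrm T}v|\lesssim(\tau/\sigma)\|e\|\|v\|$. Since $\|d\|\lesssim\sigma$, Lemma A.3(1) yields $\|d\|^2\lesssim\|e\|^2+\|e\|\|d\|+W$. Hence $\|d\|^2\lesssim\|e\|^2+W$. Markov's inequality and (9) give the two terms of the minimum in (1).

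**Distant level.** Now $\ell>\ell_0$, so $\Gamma\asymp\max_u\sigma^2(u)\sqrt{\log p/(nu)}$. The batches contain at most $n\pi^2/12<n$ observations in total. Since $n\ge C/\tau\ge C2^J$, we have $n_j\asymp n/\min(j,J+1-j)^2$.

Set $\theta_0=\beta(\tau_0)$. If $\xi\le0$, also set $\theta_j=\theta(u_j)$. In that case $D(t,u)\le\sigma(u)\log(u/t)$, so $\theta(u)-\beta(u)\in\kappa\sigma(u)\mathbb B$. For large $A$, therefore, $\beta(u_j)-\theta_{j-1}\in A\sigma_j\mathbb B$ in all cases, and $\theta_j-\theta_{j-1}\in A\sigma_j\mathbb B$ when $\xi\le0$.

Fix $j$ and condition on the earlier batches. Write $u=u_j$, $\sigma=\sigma_j$, and

$$
e=\hat\theta_{j-1}-\theta_{j-1},\qquad V_{j-1}=\|e\|^2,\qquad d=\hat\beta_j-\beta(u),\qquad\gamma_j=\sigma_j^2\sqrt{\frac{\log p}{n_ju_j}}.
$$

*Quantile step.* The point $\beta(u)+e$ lies in $\mathcal C_j$, so $d-e\in2A\sigma\mathbb B$. If $\|e\|\le\sigma\wedge1$, then $\|d\|\lesssim\sigma$. Lemma A.3(2) and Proposition 3.1 give

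$$
\|d\|^2\le CV_{j-1}+W_j',\qquad W_j'\ge0,\qquad\mathbb EW_j'\lesssim\gamma_j.\tag{10}
$$

Markov's inequality now proves the theorem for $\xi>0$.

Assume $\xi\le0$ from here on. If $\|e\|>\sigma$, then (10) holds with $W_j'=0$, so (10) holds in all cases.

*Shortfall step.* The point $\theta_j+e$ lies in $\mathcal C_j$, so $v=\hat\theta_j-\theta_j-e\in2A\sigma\mathbb B$. In particular,

$$
\sqrt{V_j}\le\sqrt{V_{j-1}}+2A\sigma_j.\tag{11}
$$

Suppose that $V_{j-1}\le\sigma^2$, and condition also on $I_j$. With $\epsilon=y-x^{\mathrm T}\beta(u)$, put

$$
\zeta=\tilde y-x^{\mathrm T}\theta_j=x^{\mathrm T}d+x^{\mathrm T}\{\beta(u)-\theta_j\}-(x^{\mathrm T}d-\epsilon)_+/u.
$$

Because $\mathbb E\{(-\epsilon)_+\mid x\}=u\,x^{\mathrm T}\{\beta(u)-\theta_j\}$, we have

$$
\mathbb E(\zeta\mid x)=-\frac1u\int_0^{x^{\mathrm T}d}\{\mathbb P(\epsilon\le t\mid x)-u\}\,dt.
$$

By Lemma A.1(2) and (5), the $L_2$-norm $B$ of this function satisfies $B\lesssim\|d\|^2/\sigma$.

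The first-order condition for $\hat\theta_j$ is $P_n[\{x^{\mathrm T}(e+v)-\zeta\}x^{\mathrm T}v]\le0$. As a function of $t=x^{\mathrm T}v$, the integrand is the sum of

$$
t^2-t\,x^{\mathrm T}\{\beta(u)-\theta_j\},\qquad t\,x^{\mathrm T}(e-d),\qquad t\,(x^{\mathrm T}d-\epsilon)_+/u.
$$

Apply Lemma A.2 to each term with $T=2A\sigma\mathbb B$. The first term is $C\sigma$-Lipschitz. For the second, take $a_0=0$, $a_1=\sigma$ and $\alpha=1$. For the third, Lemma A.1(3) gives

$$
\mathbb P\{(x^{\mathrm T}d-\epsilon)_+>\kappa\sigma t\mid x\}\le u\exp(\kappa|x^{\mathrm T}d|/\sigma-t),
$$

so we may take $a_0=0$, $a_1=\kappa\sigma/u$ and $\alpha=u$. It follows that

$$
(e+v)^{\mathrm T}\Sigma v\le B\|v\|+W_j'',\qquad W_j''\ge0,\qquad\mathbb EW_j''\lesssim\gamma_j.
$$

The left side equals $(V_j-V_{j-1}+\|v\|^2)/2$. Hence $V_j\le V_{j-1}+B^2+2W_j''$.

If $W_j'\le V_{j-1}$, then (10) gives $B^2\lesssim V_{j-1}^2/\sigma^2$. Otherwise $B^2\lesssim\|d\|^2\lesssim W_j'$. We conclude that there are $W_j\ge W_j'$ with $\mathbb EW_j\lesssim\gamma_j$ such that

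$$
V_j\le V_{j-1}+C_2V_{j-1}^2/\sigma_j^2+W_j\qquad\text{whenever }V_{j-1}\le\sigma_j^2.\tag{12}
$$

*Accumulation of errors.* By (6), the numbers $\sigma_j^2u_j^{-1/2}$ decay geometrically away from $j=J$ if $\xi>-1/4$, and away from $j=1$ if $\xi<-1/4$. The polynomial factors from the batch sizes are therefore summable against them, and $\sum_j\gamma_j\lesssim\Gamma$.

Put $S_j=V_0+W_1+\dots+W_j$ and $c_2=\min\{1/2,1/(4C_2)\}$. We claim that

$$
\sum_{i\le k}S_{i-1}/\sigma_i^2\le c_2\quad\Longrightarrow\quad V_j\le2S_j\ \text{ for all }j\le k.\tag{13}
$$

Indeed, if the conclusion holds before $j$, then (12) applies at every step up to $j$. Summing gives $V_j\le S_j+4C_2S_j\sum_{i\le j}S_{i-1}/\sigma_i^2\le2S_j$.

If $\xi<0$, then $\sigma_{j+1}\le2^\xi\sigma_j$. Let $k$ be the last index with $S_J\le c_3\sigma_k^2$, or $k=0$ if there is none. For small $c_3$, (13) gives $V_j\le2S_J$ for $j\le k$. For $j>k$, (11) gives $\sqrt{V_j}\le\sqrt{2S_J}+C\sigma_{k+1}\lesssim\sqrt{S_J}$.

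If $\xi=0$, the sum in (13) with $k=J$ is at most

$$
\sigma_J^{-2}\Big\{JV_0+\sum_j(J-j)W_j\Big\}.
$$

Its expectation is at most $C\iota r^2+C\sqrt{\log p/(n\tau)}$. By the hypotheses and Markov's inequality, it is at most $c_2$ with probability at least $1-\eta/2$.

In both cases, (10) gives $\|\hat\beta_J-\beta(\tau)\|^2\lesssim S_J$. Finally, $S_J\lesssim r^2+\Gamma$ with probability at least $1-\eta/2$. ∎

## A.4 Proof of Theorem 3.2

**Upper bound.** Write $\sigma=\sigma(\tau_0)$. The ratios $\lambda_1/\sigma\le\lambda_0/\sigma$ are small, and $s\lambda_1\le\sigma$. Together with the restrictions on $m$, this shows that $r_0/\sigma$ is small. By hypothesis, $r_0$ is small too. Thus Lemma A.4 applies in each case below. By Assumption 3.4, the source and target norms are equivalent.

Let $q=1$. If $m>s\lambda_0$, the fit centred at zero has squared error at most $Cs\lambda_0^2$. Otherwise, Lemma A.4 gives

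$$
\|\hat\omega-\omega\|^2\lesssim s\lambda_1^2+m\lambda_1\lesssim r_0^2,
$$

because $m\lambda_1\le\min\{m^2+\lambda_1^2,\ m\lambda_0\}$. If $m\le\lambda_0$, the contrast adds at most $Cm^2$. If $\lambda_0<m\le s\lambda_0$, apply Lemma A.4 to the target with $\delta=\beta(\tau_0)-\omega$, $e=\hat\omega-\omega$ and $S=\emptyset$. This adds at most $C(\lambda_0^2+m\lambda_0)\lesssim m\lambda_0$.

For $q=0$, the vector $\omega$ is $2s$-sparse and $\delta$ is $m$-sparse. The same two applications give squared error at most $C(s\lambda_1^2+m\lambda_0^2)$.

Hence $\|\tilde\beta-\beta(\tau_0)\|\lesssim r_0$. Theorem 3.1 and a union bound, with $\eta/3$ for each step, finish the proof.

**Lower bound.** Normalize $Q_0(\tau_0)=0$, and apply Lemma A.5 three times with a small constant $c$. In each application $\chi(\tau)=1$, so estimating $\beta(\tau)$ amounts to estimating $v$.

*Source term.* Use the ramp on $[\tau_0,3\tau_0/2]$, and let the source and target both follow (7). There are $N+n\le2N$ observations. Take $k=s$ and $\lambda=c\lambda_1$. Then $k\lambda\le c\sigma(\tau_0)$, and the lower bound is of order $s\lambda_1^2$.

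*Contrast term.* Use the same ramp for the target, and fix $v=0$ in the source, which then carries no information. For $q=1$, take $k=1\vee(s\wedge\lfloor m/\lambda_0\rfloor)$ and $\lambda=c(m\wedge\lambda_0)$. For $q=0$, take $k=\lfloor m\rfloor$ and $\lambda=c\lambda_0$. Condition (3) holds, $k\lambda\le c\sigma(\tau_0)$, and $k\lambda^2$ has the order of the second term of $r_0^2$.

*Level term.* Suppose that $\ell>0$, and let $u$ attain the maximum in (1). Choose $[a,b]\subset[\tau,\tau_0]$ containing $u$ with $\log(b/a)=\ell$. Use the ramp on $[a,b]$, and again fix $v=0$ in the source. Then $\beta(\tau_0)=\omega=0$. Take

$$
k=1\vee\Big\lfloor\sqrt{\ell nu/\log p}\Big\rfloor,\qquad\lambda=c\sigma(u)\min\Big\{\ell,\ \sqrt{\ell\log p/(nu)}\Big\}.
$$

These satisfy $k\le\sqrt p$, $k\lambda\le c\ell\sigma(u)$ and $k\lambda^2\asymp\Gamma(\tau,\tau_0)$.

The largest of the three bounds is comparable to their sum. ∎

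## A.5 Proof of Theorem 3.3

**Upper bound.** Let $u_*=s^2\log p/n$, the level at which the two terms of the minimum in $\Psi$ agree. For $u\ge u_*\vee\tau$, the ratio $s\log p/(nu)\le\sqrt{\log p/(nu)}$ is small. It is also small at $u=1/2$. At these levels, Lemma A.4 shows that the penalized fit centred at zero has squared error at most $C\sigma^2(u)s\log p/(nu)$.

If $\tau\ge u_*$, use this fit at $\tau$.

If $\tau<u_*$, take $\tau_0=1/2$ when $\xi>-1/4$, and $\tau_0=u_*\wedge1/2$ when $\xi<-1/4$. Fit the pilot at $\tau_0$ on half of the sample. Its squared error is at most $C\Psi$ and meets the condition of Theorem 3.1, which we apply to the other half.

For $\xi>-1/4$, (6) gives $\Gamma\lesssim\sigma^2(\tau)\sqrt{\log p/(n\tau)}\le\Psi$. For $\xi<-1/4$, every level in (1) is at most $u_*$, so $\Gamma\le\Psi$.

**Lower bound.** For $u\in[\tau,1/2]$, apply Lemma A.5 with the ramp on $[u,3u/2]$ and

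$$
k=(s-1)\wedge\big\lfloor\sqrt{nu/\log p}\big\rfloor,\qquad\lambda=c\sigma(u)\sqrt{\log p/(nu)}.
$$

This gives the term of $\Psi$ indexed by $u$. The choice $\chi\equiv1$, $k=s-1$ and $\lambda=c\sqrt{\log p/n}$ gives $s\log p/n$. All coefficient vectors are $s$-sparse, counting the intercept. ∎

## A.6 Proof of Proposition 3.2

Use the clipped model of Lemma A.5 with the ramp on $[\tau,3\tau/2]$, and write $[z]$ for the clipped value of $z$. Take

$$
\lambda=c\sigma(\tau)\sqrt{\frac{\log p}{n\tau}},\qquad k=1\vee\Big\{(s-1)\wedge\Big\lfloor\frac{n\tau}{\log p\,\log n}\Big\rfloor\Big\}.
$$

Then $k\lambda^2$ is at least of the asserted order. If $k=1$, no clipping occurs. Otherwise, Hoeffding's inequality gives $\mathbb P(|x^{\mathrm T}v|>z_0)\le n^{-2}$ for small $c$.

For (a), add $x^{\mathrm T}v-[x^{\mathrm T}v]$ to the response. This preserves the quantile spacings and makes the $\tau$-th quantile equal to $Q_0(\tau)+x^{\mathrm T}v$.

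For (b), condition the design on $|x^{\mathrm T}v|\le z_0$. The original design has $\Sigma=I$ and $\mathbb E\exp\{(x^{\mathrm T}t)^2/8\}\le2/\sqrt3$ for unit vectors $t$. Assumptions 3.1 and 3.4 therefore survive this conditioning.

In either case, the law of the sample changes by at most $1/n\le0.1$ in total variation. Lemma A.5 completes the proof. ∎

# B Proof of Lemmas

## B.1 Proof of Lemma A.1

Part 1 follows from Assumption 3.2 and (6).

For part 3, monotonicity of $\sigma$ gives $\epsilon\ge\kappa^{-1}\sigma\log(U/u)$ when $U>u$, and $-\epsilon\le\kappa\sigma\log(u/U)$ when $U<u$. Both probability bounds follow because $U$ is uniform.

For part 2, put $F=\mathbb P(\epsilon\le t\mid x)$. The lower spacing bound shows that $F$ is Lipschitz in $t$, with $f\le\kappa F/\sigma(F)$. If $t\le c\sigma$, then $F\le3u/2$, so $f\lesssim u/\sigma$.

Let $t>c\sigma$. If $\xi\le0$, use $\sigma(F)\ge\sigma$ and part 3. If $\xi>0$, use $f\le C$, $\sigma/u\le u^{-1-\xi}$ and $t\gtrsim1-\log u$. ∎

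## B.2 Proof of Lemma A.2

Let $l_i=\lceil(\zeta_i-a_0)_+/a_1\rceil$, and let $\varepsilon_i$ be independent random signs. By symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), the expectation is at most

$$
\frac Cn\,\mathbb E\sup_{v\in T}\sum_i\varepsilon_i(a_0+a_1l_i)\,x_i^{\mathrm T}v.
$$

Talagrand's theorem bounds the contribution of $a_0$ by $Ca_0w(T)/\sqrt n$.

For $l\ge1$ and $\|v\|\le1$, the hypothesis and the Cauchy–Schwarz inequality give

$$
\mathbb E\big[\mathbb 1(l_i=l)\exp\{(x_i^{\mathrm T}v)^2/(2\kappa^2)\}\big]\le M_l:=C\alpha\exp(-l).
$$

Let $\pi_l=\mathbb P(l_i=l)\le M_l$. By Jensen's inequality, the squared sub-Gaussian norm of $\Sigma^{-1/2}x_i$ given $l_i=l$ is at most $CM_l/\pi_l$.

Given all the $l_i$, the vector $\sum_i\varepsilon_il_i\Sigma^{-1/2}x_i$ is therefore centred, with squared sub-Gaussian norm at most $C\sum_{i:l_i\ge1}l_i^2M_{l_i}/\pi_{l_i}$. The expectation of this bound is at most $Cn\sum_ll^2M_l\lesssim n\alpha$. Apply Talagrand's theorem conditionally, and then Jensen's inequality. ∎

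## B.3 Proof of Lemma A.3

We have $\rho_u(\epsilon-t)-\rho_u(\epsilon)=\int_0^t\{\mathbb 1(\epsilon\le a)-u\}\,da$. This is at least

$$
\varphi(t)=t\{\mathbb 1(U\le u)-u\}+\mathbb 1(|U-u|\le u/2)\int_0^t\{\mathbb 1(\epsilon\le a)-\mathbb 1(\epsilon\le0)\}\,da,
$$

because the last integral is nonnegative. Lemma A.1(1) gives $\mathbb E\{\varphi(t)\mid x\}\ge c(u/\sigma)(t^2\wedge\sigma^2)$. By (5),

$$
P\varphi(x^{\mathrm T}v)\ge c(u/\sigma)(\|v\|^2\wedge\sigma^2).
$$

This proves the lower bound in part 1. The upper bound follows by integrating Lemma A.1(2) twice and using (5).

The function $\varphi$ has Lipschitz constant at most $u+2\cdot\mathbb 1(U\le3u/2)$. The set $\{0\}\cup(e+T)$ has width at most $w(T)+\|e\|$. By Lemma A.2, the supremum $W_1$ of $(P-P_n)\varphi(x^{\mathrm T}\cdot)$ over this set satisfies $\mathbb EW_1\lesssim\sqrt{u/n}\,\{w(T)+\|e\|\}$.

Moreover, $|\rho_u(\epsilon-t)-\rho_u(\epsilon)|\le|t|\{u+\mathbb 1(\epsilon\le|t|)\}$, and $\mathbb P(\epsilon\le|t|\mid x)\le Cu\exp(C|t|/\sigma_*)$. By (5), the loss increment at $t=x^{\mathrm T}e$ has second moment at most $Cu\|e\|^2$. The absolute deviation $W_2$ of $\hat L_u(\beta+e)-\hat L_u(\beta)$ from its mean therefore satisfies $\mathbb EW_2\lesssim\sqrt{u/n}\,\|e\|$.

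Part 2 follows with $W=(\sigma/u)(W_1+W_2)$. ∎

## B.4 Proof of Lemma A.4

Let $t=C_1\Delta$ with $C_1\ge1$, and put

$$
T=\{v:\|v\|\le t,\ A_1\mu\|v\|_1\le t^2\}.
$$

Then $w(T)\le C\sqrt{\log p}\;t^2/(A_1\mu)$. The variable in Lemma A.3(2) therefore satisfies $\mathbb EW\le Ct^2/A_1+C\Delta^2$. For $v\in T$,

$$
\|\delta+v\|_1-\|\delta\|_1\ge\|v\|_1-2\|v_S\|_1-2m\ge\|v\|_1-2\sqrt{\kappa s}\,t-2m.
$$

If $\Delta/\sigma$ is small, then $\|e+v\|\le\sigma$ on $T$. On the boundary of $T$, either $\|v\|=t$ or $A_1\mu\|v\|_1=t^2$. Hence $\sigma/u$ times the increase of (4) from $\beta+e$ to a boundary point $\beta+e+v$ is at least

$$
c't^2-CA_1\Delta t-W,
$$

where $c'$ and $C$ do not depend on $A_1$ or $C_1$. Choose $A_1$ large and then $C_1$ large. By Markov's inequality, this quantity is positive with probability at least $1-\eta$. By convexity, every minimizer then lies in $\beta+e+T$. ∎

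## B.5 Proof of Lemma A.5

**Validity of the model.** Let $f_z$ be the density with quantile function $Q_0+z\chi$, and put $q_z=q_0+z\chi'$. In case 1, $b-a\asymp ha$, so $|\chi'|\lesssim1/(ha)$ and $|\chi''|\lesssim1/(ha)^2$. For $|z|\le z_0$ and small $c_0$, we have $q_0/2\le q_z\le3q_0/2$. Since $|x^{\mathrm T}v|\le k\lambda$ on the box, the assumptions hold. In case 2 they are immediate.

**Hellinger distance.** Differentiating at fixed $y=Q_0(t)+z\chi(t)$ gives $\partial_z\log f_z(y)=-(\chi/q_z)'(t)$. The Fisher information is therefore

$$
\mathcal I(z)=\int_0^1\{(\chi/q_z)'\}^2\,dt.
$$

In case 1, the integrand is at most $C/\sigma^2(t)$ on $(0,a]$ and vanishes above $b$. On $[a,b]$, we have $q_z\asymp\sigma(a)/a$ and $|q_z'|\lesssim\sigma(a)/(ha^2)$, so the integrand is at most $C/\{h\sigma(a)\}^2$. Thus $\bar{\mathcal I}:=\sup_{|z|\le z_0}\mathcal I(z)\lesssim a/\{h\sigma^2(a)\}$. In case 2, $\mathcal I(z)$ equals a finite constant $\bar{\mathcal I}$.

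For each $y$, the map $z\mapsto\sqrt{f_z(y)}$ is continuous, because the density vanishes at a finite endpoint. It is continuously differentiable except at one point at most. The Cauchy–Schwarz inequality gives

$$
\int(\sqrt{f_z}-\sqrt{f_{z'}})^2\le\bar{\mathcal I}\,(z-z')^2/4.\tag{14}
$$

**Fano's inequality.** Draw $v$ uniformly from $\mathcal V$, and condition on all blocks but one. Given $x$, the response has one of the two densities $f_\pm=f_{z\pm\lambda}$, where $z$ is determined by $x$ and the other blocks. In the clipped model, the two indices are clipped and still differ by at most $2\lambda$.

The mixture $\bar f=(f_++f_-)/2$ does not depend on the unknown position within the block. By (14),

$$
\mathrm{KL}(f_\pm,\bar f)\le\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le\lambda^2\bar{\mathcal I}.
$$

The mutual information between this position and the sample is thus at most $n\lambda^2\bar{\mathcal I}\le Cc_0\log p$. Each block has at least $p^{1/3}$ positions. For small $c_0$ and large $p$, Fano's inequality shows that any rule identifies the position with probability at most $0.2$.

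Decode each block by the largest entry of $\hat v$ in it. By Markov's inequality, at least $k/2$ blocks are decoded incorrectly with probability at least $0.6$. Each such block contributes at least $\lambda^2/2$ to $\|\hat v-v\|_2^2$. ∎
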